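\documentclass[11pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A coupling proof of Stone's theorem for distributional regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dombry, Modeste and Pic showed that Stone's three conditions on local probability weights characterize the universal consistency of weighted empirical distributions in Wasserstein distance of order $p\geq 1$. We give a short proof based on one explicit coupling, which is the same for every order $p$, every dimension and every response. It uses no truncation, projection, discretization or uniform integrability, and nothing about the Wasserstein distance beyond its definition. Both implications are proved without appeal to the classical theorem of Stone.
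\end{abstract}

\noindent
\textbf{Keywords:} Stone's theorem, coupling, distributional regression, Wasserstein distance.\\
\textbf{MSC 2020 subject classification: 62G05.}

\tableofcontents

\section{Introduction}
Many decisions depend on the whole conditional distribution of a response $Y$ given covariates $X$, and not only on its mean. Kernel and nearest neighbor methods offer a ready estimate of this distribution: put on each observed response a mass equal to its local weight. The idea appears in \cite{Stone_1977}, where the weights that estimate the conditional mean consistently are characterized by three conditions. It was studied further by \cite{Owen_1987}, and rates in Wasserstein distance under Lipschitz assumptions can be found in \cite{BCJ_2025}.

\citet[Theorem~2]{DMP_2023} proved that the same three conditions characterize consistency in Wasserstein distance of order $p$, for all responses in $\bbR^d$ with a finite moment of order $p$. Their proof is the only one we know in print. It treats bounded scalar responses by applying Stone's theorem to distribution functions, and unbounded ones by truncation. For $d\geq 2$, it goes on with a net of directions on the sphere, the theorem of \cite{BG21} on the max-sliced distance, and a uniform integrability argument. The converse is inherited from Stone's. The slicing could be replaced by other standard tools, such as the description of Wasserstein convergence by weak convergence and moments \citep[Theorem~6.9]{Villani_2009} or a partition of the response space \citep[as in][]{BLG_2014}. Such variants still have two layers: first Stone's theorem, then a passage from local averages to the Wasserstein distance.

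This note gives a proof with neither layer. Write $Y=\varphi(X,U)$ and $Y_i=\varphi(X_i,U_i)$, with uniform noises $U,U_i$ and a Borel map $\varphi$. We use the noise $U$ of the test point to select an index $I_n$ according to the weights, in such a way that $U_{I_n}$ is close to $U$. Then $(Y_{I_n},Y)$ couples the estimate with its target. Stone's conditions say that $(X_{I_n},U_{I_n})$ converges to $(X,U)$ in probability, with a law dominated by a multiple of the limit law. It follows that $Y_{I_n}\to Y$ in $\mathrm{L}^p$, for the same reason that translations are continuous in $\mathrm{L}^p$.

The ingredients are known. The representation $Y=\varphi(X,U)$ is a textbook fact, called noise outsourcing in generative modeling \citep{LZJH_2021}. Its scalar version, the quantile representation of the sample, is used by \citet[Proposition~1]{DMP_2023} to obtain rates when $d=p=1$ and, to our recollection, already by \cite{Owen_1987}. Our bound~\eqref{eq:noise} is the classical variance estimate \citep{BL19} that also appears, with weights, in the proof of that proposition. Approximation by continuous functions is the way the bias is handled in the usual proof of Stone's theorem \citep[Theorem~4.1]{gyorfi}. The reading of Stone's first condition as a bound on the law of a randomly selected neighbor is developed in \cite{GPWW_2026}. What we believe to be new is the selection of the observation by coupling the \emph{noises}. After this step, the approximation argument alone proves the whole consistency statement.

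Section~\ref{sec:background} fixes the notation and lists the textbook facts that we use. The theorem and the coupling are presented in Section~\ref{sec:main}, and the proofs are in Section~\ref{sec:proofs}.

\section{Background}\label{sec:background}
\subsection{Stone's conditions}
Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be independent and identically distributed in $\bbR^k\times\bbR^d$. The law $P_X$ of $X$ is arbitrary and is fixed throughout. By a \emph{response} we mean any $Y$ jointly distributed with $X$. \emph{Probability weights} are nonnegative Borel functions $W_{ni}(x;X_1,\ldots,X_n)$, $1\leq i\leq n$, with sum $1$. They do not involve the responses. We only evaluate them at the test point, and write $W_{ni}=W_{ni}(X;X_1,\ldots,X_n)$. Stone's conditions are:
\begin{itemize}
\item[i)] for some constant $C$, all $n\geq 1$ and all $P_X$-integrable Borel $g\geq 0$,
\[
\bbE\Big[\sum_{i=1}^n W_{ni}\,g(X_i)\Big]\leq C\,\bbE[g(X)];
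\]
\item[ii)] $\sum_{i=1}^n W_{ni}\ind_{\{\|X_i-X\|>\varepsilon\}}\to 0$ in probability, for each $\varepsilon>0$;
\item[iii)] $\max_{i\leq n} W_{ni}\to 0$ in probability.
\end{itemize}
The variables in ii) and iii) lie in $[0,1]$, so it is equivalent to ask that their expectations tend to $0$. \cite{Stone_1977} showed that i)--iii) hold if and only if $\sum_i W_{ni}Y_i\to\bbE[Y\mid X]$ in $\mathrm{L}^p$ whenever $p\geq 1$ and $Y\in\mathrm{L}^p$. We shall not use this result.

\subsection{Wasserstein spaces}
For $p\geq1$, write $\|A\|_p=\bbE[\|A\|^p]^{1/p}$. The space $\cW_p(\bbR^d)$ consists of the probability measures on $\bbR^d$ with a finite $p$-th moment, and its distance is
\[
\cW_p(Q_1,Q_2)=\inf\big\{\|A_1-A_2\|_p\;:\;A_1\sim Q_1,\ A_2\sim Q_2\big\}.
\]
A pair $(A_1,A_2)$ as in the infimum is a \emph{coupling} of $Q_1$ and $Q_2$.

\subsection{Two facts from measure theory}
Let $F_x$ be the conditional distribution of $Y$ given $X=x$.
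\begin{itemize}
\item[(A)] There is a Borel map $\varphi:\bbR^k\times(0,1)\to\bbR^d$ such that $\varphi(x,U)\sim F_x$ for every $x$ when $U$ is uniform on $(0,1)$ \citep[Lemma~3.22]{Kallenberg_2002}.
\item[(B)] For every Borel probability measure $\mu$ on $\bbR^k\times(0,1)$ and $1\leq p<\infty$, bounded continuous functions are dense in $\mathrm{L}^p(\mu)$ \citep[Theorem~3.14]{Rudin_1987}. The same holds for $\bbR^d$-valued maps, coordinate by coordinate.
\end{itemize}
In (A), one takes the quantile function of $F_x$ when $d=1$, and a Borel isomorphism between $\bbR$ and $\bbR^d$ gives the general case. No regularity of $\varphi$ will be needed.

\section{Main results}\label{sec:main}
\subsection{Stone's theorem for distributional regression}
The estimate of $F_X$ is the weighted empirical distribution
\[
\hat F_{n,X}=\sum_{i=1}^n W_{ni}\,\delta_{Y_i}.
\]
When $\bbE[\|Y\|^p]<\infty$, both $\hat F_{n,X}$ and $F_X$ are random elements of $\cW_p(\bbR^d)$.

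\begin{theorem}[\citealp{DMP_2023}]\label{thm:main}
If the probability weights satisfy i)--iii), then for all $p\geq1$, $d\geq1$ and every $\bbR^d$-valued response with $\bbE[\|Y\|^p]<\infty$,
\begin{equation}\label{eq:main}
\bbE\big[\cW_p^p(\hat F_{n,X},F_X)\big]\longrightarrow 0\quad\mbox{as }n\to\infty.
\end{equation}
Conversely, suppose that for one pair $(p,d)$, Equation~\eqref{eq:main} holds for every such response. Then the weights satisfy i)--iii).
\end{theorem}

As in Stone's theorem, the converse has to quantify over responses, since a constant response satisfies~\eqref{eq:main} whatever the weights.

\subsection{The coupling}\label{sec:coupling}
Let $U,U_1,U_2,\ldots$ be independent uniform variables on $(0,1)$, independent of $X,X_1,X_2,\ldots$ We discard the null event on which two of the $U_i$ coincide. Let $\cG$ be the $\sigma$-field generated by $X$ and all the pairs $(X_i,U_i)$. Conditioning on $\cG$ thus amounts to integrating over $U$ alone.

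Cut $(0,1]$ into consecutive intervals of lengths $W_{ni}$, arranged in the order of increasing $U_i$, and let $I_n$ be the label of the interval that contains $U$. In formulas,
\begin{equation}\label{eq:index}
I_n=i\iff G_n(U_i-)<U\leq G_n(U_i),\qquad\mbox{where }G_n(t)=\sum_{j=1}^n W_{nj}\ind_{\{U_j\leq t\}}.
\end{equation}
The intervals are $\cG$-measurable and $U$ is independent of $\cG$, so
\begin{equation}\label{eq:select}
\bbP(I_n=i\mid\cG)=W_{ni},\qquad 1\leq i\leq n.
\end{equation}
The responses play no part in this construction. Each of Stone's conditions yields one property of the selected point.

\begin{proposition}\label{prop:coupling}
Let $Z=(X,U)$ and $Z_n=(X_{I_n},U_{I_n})$.
\begin{itemize}
\item[a)] Under i), $\bbP(Z_n\in B)\leq C\,\bbP(Z\in B)$ for all $n$ and all Borel sets $B$.
\item[b)] Under ii), $X_{I_n}\to X$ in probability.
\item[c)] Under iii), $U_{I_n}\to U$ in probability.
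\end{itemize}
\end{proposition}

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Proposition~\ref{prop:coupling}}
\begin{proof}
a) Put $g(x)=\bbP((x,U)\in B)$. We use~\eqref{eq:select}, then the independence of $U_i$ from the covariates, then i):
\[
\bbP(Z_n\in B)=\bbE\Big[\sum_{i=1}^n W_{ni}\ind_B(X_i,U_i)\Big]=\bbE\Big[\sum_{i=1}^n W_{ni}\,g(X_i)\Big]\leq C\,\bbP(Z\in B).
\]

b) This follows from the identity, due to~\eqref{eq:select},
\begin{equation}\label{eq:local}
\bbP(\|X_{I_n}-X\|>\varepsilon)=\bbE\Big[\sum_{i=1}^n W_{ni}\ind_{\{\|X_i-X\|>\varepsilon\}}\Big].
\end{equation}

c) Since $G_n$ is nondecreasing, \eqref{eq:index} shows that $U_{I_n}\leq t$ if and only if $U\leq G_n(t)$. Hence
\[
|U_{I_n}-U|=\int_0^1\big|\ind_{\{U\leq G_n(t)\}}-\ind_{\{U\leq t\}}\big|\,\rmd t,
\]
and the integrand has conditional mean $|G_n(t)-t|$ given $\cG$. Given the covariates, $G_n(t)$ has mean $t$ and variance $t(1-t)\sum_iW_{ni}^2\leq\max_iW_{ni}$. By the Cauchy--Schwarz inequality,
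\begin{equation}\label{eq:noise}
\bbE|U_{I_n}-U|=\int_0^1\bbE|G_n(t)-t|\,\rmd t\leq\bbE\big[\max_{i\leq n}W_{ni}\big]^{1/2},
\end{equation}
which tends to $0$ under iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}[Proof of Theorem~\ref{thm:main} (sufficiency)]
Take $\varphi$ from (A). Since~\eqref{eq:main} depends only on the law of the observations, we may assume that $Y=\varphi(X,U)$ and $Y_i=\varphi(X_i,U_i)$. Given $\cG$, the variable $\varphi(Z_n)=Y_{I_n}$ has law $\hat F_{n,X}$ by~\eqref{eq:select}, and $\varphi(Z)=Y$ has law $F_X$. They form a coupling, so $\cW_p^p(\hat F_{n,X},F_X)\leq\bbE[\|\varphi(Z_n)-\varphi(Z)\|^p\mid\cG]$.

For any bounded continuous $\psi:\bbR^k\times(0,1)\to\bbR^d$, Minkowski's inequality and Proposition~\ref{prop:coupling}~a) now give
\begin{align*}
\bbE\big[\cW_p^p(\hat F_{n,X},F_X)\big]^{1/p}&\leq\|\varphi(Z_n)-\varphi(Z)\|_p\\
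&\leq(1+C^{1/p})\,\|(\varphi-\psi)(Z)\|_p+\|\psi(Z_n)-\psi(Z)\|_p.
\end{align*}
By b) and c), $Z_n\to Z$ in probability, so the last term tends to $0$ by bounded convergence. The other term does not depend on $n$. Since $\varphi(Z)=Y\in\mathrm{L}^p$, fact (B) makes it arbitrarily small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (necessity)]
Placing scalar responses on a coordinate axis, we may assume $d=1$. First take $Y=f(X)$ with $f\in\mathrm{L}^p(P_X)$. Then $F_X=\delta_{f(X)}$, all couplings have the same law, and \eqref{eq:main} becomes, by~\eqref{eq:select},
\begin{equation}\label{eq:noiseless}
\|f(X_{I_n})-f(X)\|_p\longrightarrow0.
\end{equation}

\emph{Condition i).} The linear maps $T_n:f\mapsto f(X_{I_n})$ from $\mathrm{L}^p(P_X)$ to $\mathrm{L}^p(\bbP)$ are well defined and bounded, because $|f(X_{I_n})|^p\leq\sum_{i\leq n}|f(X_i)|^p$. By~\eqref{eq:noiseless}, $\sup_n\|T_nf\|_p<\infty$ for each $f$. The Banach--Steinhaus theorem \citep[Theorem~5.8]{Rudin_1987} gives $K=\sup_n\|T_n\|<\infty$. Taking $f=g^{1/p}$ and using~\eqref{eq:select}, we obtain i) with $C=K^p$.

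\emph{Condition ii).} Apply~\eqref{eq:noiseless} to the arctangent of each coordinate. By continuity of the tangent, $X_{I_n}\to X$ in probability, and~\eqref{eq:local} gives ii).

\emph{Condition iii).} Now take $Y=U$. Then $F_X$ is uniform on $(0,1)$, whereas $\hat F_{n,X}$ has an atom $a$ of mass at least $w_n=\max_iW_{ni}$. The uniform law gives mass at most $w_n/2$ to $[a-w_n/4,a+w_n/4]$. In any coupling, the two variables therefore differ by more than $w_n/4$ with probability at least $w_n/2$. Thus
\[
\cW_p^p(\hat F_{n,X},F_X)\geq\frac{w_n}{2}\Big(\frac{w_n}{4}\Big)^p,
\]
and~\eqref{eq:main} forces $w_n\to0$ in probability.
\end{proof}

\begin{remark}
The proof of sufficiency shows that $Y_{I_n}\to Y$ in $\mathrm{L}^p$. Conditioning on $\cG$ gives $\sum_iW_{ni}Y_i\to\bbE[Y\mid X]$ in $\mathrm{L}^p$, so Stone's consistency theorem is recovered for all $p\geq1$ at once.
\end{remark}

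\begin{thebibliography}{99}

\bibitem[Bayraktar and Guo(2021)]{BG21}
Erhan Bayraktar and Gaoyue Guo.
\newblock Strong equivalence between metrics of Wasserstein type.
\newblock \emph{Electron. Commun. Probab.}, 26:1--13, 2021.

\bibitem[B\'en\'ezet et~al.(2025)]{BCJ_2025}
Cyril B\'en\'ezet, Ziteng Cheng, and Sebastian Jaimungal.
\newblock Learning conditional distributions on continuous spaces.
\newblock \emph{J. Mach. Learn. Res.}, 26:1--64, 2025.

\bibitem[Bobkov and Ledoux(2019)]{BL19}
Sergey Bobkov and Michel Ledoux.
\newblock One-dimensional empirical measures, order statistics, and Kantorovich transport distances.
\newblock \emph{Mem. Amer. Math. Soc.}, 261(1259), 2019.

\bibitem[Boissard and Le~Gouic(2014)]{BLG_2014}
Emmanuel Boissard and Thibaut Le~Gouic.
\newblock On the mean speed of convergence of empirical and occupation measures in Wasserstein distance.
\newblock \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 50(2):539--563, 2014.

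\bibitem[Dombry et~al.(2023)]{DMP_2023}
Cl\'ement Dombry, Thibault Modeste, and Romain Pic.
\newblock Stone's theorem for distributional regression in Wasserstein distance.
\newblock arXiv:2302.00975, 2023.

\bibitem[Gy\"orfi et~al.(2002)]{gyorfi}
L\'aszl\'o Gy\"orfi, Michael Kohler, Adam Krzy\.zak, and Harro Walk.
\newblock \emph{A Distribution-Free Theory of Nonparametric Regression}.
\newblock Springer, 2002.

\bibitem[Gy\"orfi et~al.(2026)]{GPWW_2026}
L\'aszl\'o Gy\"orfi, Vladimir~G. Pestov, Harro Walk, and Roi Weiss.
\newblock On $k$-nearest-neighbor regression in metric spaces.
\newblock arXiv:2610.41896, 2026.

\bibitem[Kallenberg(2002)]{Kallenberg_2002}
Olav Kallenberg.
\newblock \emph{Foundations of Modern Probability}.
\newblock Springer, second edition, 2002.

\bibitem[Liu et~al.(2021)]{LZJH_2021}
Shiao Liu, Xingyu Zhou, Yuling Jiao, and Jian Huang.
\newblock Wasserstein generative learning of conditional distribution.
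\newblock arXiv:2112.10039, 2021.

\bibitem[Owen(1987)]{Owen_1987}
Arthur~B. Owen.
\newblock \emph{Nonparametric Conditional Estimation}.
\newblock PhD thesis, Stanford University, 1987. Report SLAC-309.

\bibitem[Rudin(1987)]{Rudin_1987}
Walter Rudin.
\newblock \emph{Real and Complex Analysis}.
\newblock McGraw-Hill, third edition, 1987.

\bibitem[Stone(1977)]{Stone_1977}
Charles~J. Stone.
\newblock Consistent nonparametric regression.
\newblock \emph{Ann. Statist.}, 5(4):595--645, 1977.

\bibitem[Villani(2009)]{Villani_2009}
C\'edric Villani.
\newblock \emph{Optimal Transport: Old and New}.
\newblock Springer, 2009.

\end{thebibliography}
\end{document}
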